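\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\hn}[1]{\left\|#1\right\|_{\mathcal H}}

\title{\textbf{Structured astrocytic coupling can reverse small bump displacements in a neural field}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Astrocytic resource diffusion suppresses the drift of activity bumps in a recent neural field model of Palmer, Cihak, Avitabile and Kilpatrick. We ask how much more passive, symmetric, translation-invariant transport can achieve, keeping their cosine connectivity, Heaviside firing rate and a positive diffusion coefficient. If astrocytic coupling does not increase with distance, a wide bump recovers no part of an infinitesimal displacement. The displacement is multiplied by at least an explicit factor, which tends to $\gamma/(\gamma-1)$ at low firing threshold when the replenishment rate $\gamma$ exceeds $1$. Coupling with a preferred distance escapes this bound. Under an explicit parameter condition, met by an example simulated in that work, we construct networks of arbitrarily short range for which the same continuum of bumps is nonlinearly stable and all but an arbitrarily small fraction of every sufficiently small kick is undone. For a fixed depletion rate and small threshold $\theta$, related networks stabilize bumps over a window of $\gamma$, of width of order $\theta^{2/3}$, in which no distance-decreasing network can.

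\medskip\noindent\textbf{Relevance to Life Sciences.} Depression of synapses usually makes a stored location easier to disturb. In this model, the route taken by recycled resources can turn depression into a correction mechanism, without facilitation, active transport or preferred stimulus values. The networks we construct are idealized and show what the resource cycle permits in principle.

\medskip\noindent\textbf{Mathematical Content.} Near a bump, we reduce the system to nonlinear Volterra equations for its two edges, with controlled remainders. A comparison principle gives the lower bound. A small-gain estimate gives nonlinear stability with no restriction on the signs of the perturbations. The restoring force in our examples is proportional to the error of a Riemann sum over the active region.
\end{abstract}

\section{Introduction}

A remembered location can be held in cortex as a localized bump of persistent activity, and displacements of the bump during a delay appear as recall errors~\cite{Compte,Wimmer}. Neural fields with lateral inhibition support a continuum of such bumps~\cite{Amari}. The symmetry that allows every location to be stored also leaves a displaced bump with no static force to bring it back.

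Several mechanisms reduce this sensitivity. Heterogeneous connectivity pins bumps, at the price of discretizing the stored variable~\cite{KED}. Short-term facilitation~\cite{Itskov,Seeholzer} and corrective feedback from balanced excitation and inhibition~\cite{Lim} slow memory degradation. Depression of excitatory synapses tends to increase bump motion, although its effect is inverted on inhibitory synapses~\cite{Seeholzer,Cihak}.

Palmer et al.~\cite{Palmer} introduced a model in which depleted synaptic resources pass to astrocytes, diffuse, and return. Their Evans function analysis and simulations indicate that faster diffusion shortens the drift after a kick and enlarges the stable regime, up to a limit set by the replenishment rate. This suggests that a well-mixed astrocyte pool is the best that transport can offer. Their analysis, like earlier work on depressing Heaviside fields~\cite{KB}, covers real eigenvalues with fixed signs at the bump edges and does not establish nonlinear stability.

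Here we add symmetric exchange between astrocytes at different locations. For wide bumps and coupling that does not increase with distance, we prove a lower bound on the response to infinitesimal kicks (Theorem~\ref{thm:lower}). At parameters simulated in~\cite{Palmer}, every such network amplifies these kicks by more than $1.5$. At the same parameters, coupling with a preferred distance leaves an arbitrarily small fraction of a sufficiently small kick (Theorem~\ref{thm:return}). At low firing thresholds it also stabilizes bumps that no positive diffusion coefficient can stabilize (Theorem~\ref{thm:barrier}). The proofs build on Amari's interface method~\cite{Amari} and the small-gain principle of Zames~\cite{Zames}. Standard tools are stated in Appendix~\ref{app}.

\section{Astrocyte-Neural Field Model with Network Transport}

On the ring $x\in[-\pi,\pi]$, activity $u$, synaptic resource $q\in[0,1]$ and astrocytic resource $a\ge0$ evolve by
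\begin{align}
u_t&=-u+\int_{-\pi}^{\pi}\cos(x-y)\,q(y,t)H(u(y,t)-\theta)\,dy,\nonumber\\
q_t&=\gamma a(1-q)-\beta H(u-\theta)q,\label{eq:model}\\
a_t&=-q_t+La,\qquad La:=Da_{xx}+\int_{-\pi}^{\pi}J(y)\,[a(x+y)-a(x)]\,dy.\nonumber
\end{align}
Here $\beta,\gamma,\theta>0$. A \emph{network} is a pair $(D,J)$ with $D>0$ and $J$ bounded, even and nonnegative. It is \emph{monotone} if $J$ is nonincreasing on $[0,\pi]$. The model analyzed in~\cite{Palmer} is the monotone case $J=0$. Every network conserves the spatial mean of $q+a$, which we fix at $1$ as in~\cite{Palmer}. On Fourier modes,
\[
Le^{inx}=-\sigma_ne^{inx},\qquad \sigma_n=Dn^2+\int_{-\pi}^{\pi}J(y)(1-\cos ny)\,dy.
\]

\section{Stationary bumps and their perturbations}

Since $L$ annihilates constants, the bumps of~\cite{Palmer} and all their translates are stationary for every network. With $I=(-\Delta,\Delta)$, they are
\[
U=2c_0\sin\Delta\cos x,\qquad Q=1-(1-c_0)\one_I,\qquad a=A_0,
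\]
where
\[
c_0=\frac{\gamma A_0}{\beta+\gamma A_0},\qquad A_0=\frac{\Delta}{\pi}(1-c_0),\qquad \theta=c_0\sin2\Delta .
\]
We consider \emph{wide} bumps, those with $\pi/4<\Delta<\pi/2$, and set
\[
r=\gamma A_0,\quad k=\beta+r,\quad b=\gamma(1-c_0),\quad \kappa=\frac{1-c_0}{c_0},\quad \rho=\cot^2\Delta<1,\quad g=\frac{\kappa}{2k}=\frac{\pi}{2\gamma\Delta}.
\]
Thus $r=c_0k=b\Delta/\pi$. If $(\beta,\gamma)$ stays in a compact subset of $(0,\infty)^2$ and $\theta\to0$, wide bumps exist, $\pi/2-\Delta\asymp\theta$, and $g=1/\gamma+O(\theta)$. In this limit $r,k,b,\kappa$ stay bounded away from $0$ and $\infty$.

Write $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_{C^1}$ for spatial norms, and let
\[
d(t)=|u-U|_{C^1}+|q-Q|_1+|a-A_0|_\infty .
\]
The system is locally well posed for small $d$ (Appendix~\ref{app}). We call the bump \emph{stable} if there are $C,\nu>0$ such that every solution with small enough $d(0)$ is global and lies, in this norm, within $Cd(0)e^{-\nu t}$ of the bump translated by some $X_\infty$ with $|X_\infty|\le Cd(0)$.

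For small $d$ the active region is an interval $(-\Delta-\alpha_-,\Delta+\alpha_+)$. For any pair $v_\pm$ we write $v_o=(v_+-v_-)/2$ and $v_e=(v_++v_-)/2$. The bump position is $X=\alpha_o$, and $\alpha_e$ is the change in half-width. Following~\cite{Palmer}, a \emph{kick} is the initial state
\begin{equation}
(u,q,a)=(U+\epsilon\sin x,\;Q,\;A_0).\label{eq:kick}
\end{equation}
It has $X(0)=\arctan(\epsilon/U(0))$ and $\alpha_e(0)=O(\epsilon^2)$. By reflection we may take $\epsilon>0$.

\section{Stability of stationary bumps}

\subsection{Resource layers at the bump edges}

A moving edge changes $q$ by an amount of order one in a thin layer, so we treat these layers without linearizing. For a locally Lipschitz path $\alpha$, let $\chi=\one_{\xi<\alpha(t)}$, where $\xi\in\mathbb R$ is the outward coordinate, and solve
\begin{equation}
z_t=-kz\chi+r(1-z)(1-\chi),\qquad z(\xi,0)=\one_{\xi>0}.\label{eq:z}
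\end{equation}
Then $0\le z\le1$. The surplus inside the edge, the deficit outside it, and the net release are
\[
N[\alpha]=\int z\chi\,d\xi,\qquad M[\alpha]=\int(1-z)(1-\chi)\,d\xi,\qquad j[\alpha]=kN-rM .
\]
Rescaling $\xi$ shows that they are positively homogeneous in $\alpha$. With $*$ denoting convolution over $[0,t]$, put $V_c[\alpha]=e^{-ct}|\alpha(0)|+e^{-ct}*|\alpha'|$.

\begin{lemma}\label{lem:layer}
\begin{enumerate}
\item[(a)] We have $\int_0^tj=\alpha-N+M$, $0\le N\le V_k[\alpha]$ and $0\le M\le V_r[\alpha]$. If $\alpha$ is nonpositive and nonincreasing, then $N=0$. If it is nonnegative and nondecreasing, then $M=0$.
\item[(b)] If $v=\alpha-\tilde\alpha$, then
\[
|N[\alpha]-N[\tilde\alpha]|+|M[\alpha]-M[\tilde\alpha]|\le\frac kr\min\Big\{V_r[v],\,2\sup_{[0,t]}|v|\Big\}.
\]
If $v$ is nonnegative and nondecreasing, then $N[\alpha]\ge N[\tilde\alpha]$ and $M[\alpha]\le M[\tilde\alpha]$.
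\item[(c)] The function $n=(N[\alpha]-N[-\alpha])/2$ satisfies $n(0)=\alpha(0)/2$ and $|n'+kn|\le|\alpha'|/2$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity follows from $\int z_t\,d\xi=-j$ and $\int(z-\one_{\xi>0})\,d\xi=N-M-\alpha$. In a short time $h$ the edge visits an interval of length $O(h)$, on which $z$ changes by $O(h)$. Hence
\begin{equation}
N(t+h)=e^{-kh}N(t)+\int_{\alpha(t)}^{\alpha(t+h)}z(\xi,t)\,d\xi+O(h^2).\label{eq:step}
\end{equation}
So $N$ is locally Lipschitz, $N'+kN\le\max(\alpha',0)$ and $N(0)=\max(\alpha(0),0)$. The same argument applies to $M$, with $r$ and $-\alpha$ in place of $k$ and $\alpha$.

(b) Extend both paths by zero to negative times, when the layers are stationary. Fix $t$ and let $Y(\xi,t')=z(\alpha(t)+\xi,t')-\tilde z(\tilde\alpha(t)+\xi,t')$. Subtracting the two equations gives
\[
\partial_{t'}Y=-c_1Y-c_2\big(\one_{\xi<\alpha(t')-\alpha(t)}-\one_{\xi<\tilde\alpha(t')-\tilde\alpha(t)}\big),
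\]
with variable coefficients $c_1,c_2\in[r,k]$. Therefore $|Y(\cdot,t)|_1\le k\int_{-\infty}^te^{-r(t-t')}|v(t)-v(t')|\,dt'$, and $Y(\cdot,t)\ge0$ if the extended $v$ is nondecreasing. The differences of $N$ and $M$ are $\int_{\xi<0}Y$ and $-\int_{\xi>0}Y$.

(c) Let $\bar z$ be the layer of $-\alpha$, reflected in $\xi$. It is active exactly where $z$ is inactive. Since $k\ge r$, the sum $y=z+\bar z$ obeys $y_t\le r(1-y)$. It starts at $1$, so $0\le y\le1$. By \eqref{eq:step},
\[
2n(t+h)=2e^{-kh}n(t)+\int_{\alpha(t)}^{\alpha(t+h)}y(\xi,t)\,d\xi+O(h^2).\qedhere
\]
\end{proof}

\subsection{Linearized resource equations}

Away from the layers, perturbations $p$ of $q$ and $\eta$ of $a$ are governed to first order by
\begin{equation}
p_t=-kp+b\eta\quad\text{on }I,\qquad \eta_t=L\eta+(kp-b\eta)\one_I .\label{eq:bulk}
\end{equation}
This system conserves the mass $\int_Ip+\int\eta$. For $f\in\{\sin,\cos\}$, let $K_f(x,t)$ be the value of $\int_Ifp$ at time $t$ when a unit mass of $\eta$ starts at $x$. Let $\tilde K_f$ be the same quantity for a unit mass of $p$. They solve the adjoint system
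\begin{equation}
\partial_tK_f=LK_f+b\one_I(\tilde K_f-K_f),\qquad \partial_t\tilde K_f=k(K_f-\tilde K_f),\qquad (K_f,\tilde K_f)|_{t=0}=(0,f).\label{eq:adj}
\end{equation}
Thus $K_f$ has the parity of $f$, and its Laplace transform satisfies
\begin{equation}
(\lambda-L)\hat K_f=B\one_I(f-\lambda\hat K_f),\qquad B:=\frac{b}{\lambda+k}.\label{eq:lap}
\end{equation}
The network will act on the edges through
\[
K_o(t)=\frac{\kappa}{\sin\Delta}K_{\sin}(\Delta,t),\qquad K_e(t)=\frac{\kappa\cos\Delta}{\sin^2\Delta}K_{\cos}(\Delta,t),\qquad T_o=\lambda\hat K_o,\qquad T_e=\lambda\hat K_e .
\]

\begin{lemma}\label{lem:bulk}
Fix the bump and $D$. There are $C$ and $\nu_0\in(0,\min(r,1)]$ such that the following hold uniformly in $J$.
\begin{enumerate}
\item[(a)] $|K_f|\le1$, and $|K_f-c_f|_{C^1}+|\tilde K_f-c_f|_\infty\le Ce^{-\nu_0t}$ for a constant $c_f$, with $c_{\sin}=0$.
\item[(b)] Solutions of \eqref{eq:bulk} obey $|\eta-\eta_\infty|_\infty\le C(1+t^{-1/2})e^{-\nu_0t}(|p(0)|_1+|\eta(0)|_1)$, where $\eta_\infty$ is a fixed multiple of the mass. The term $t^{-1/2}$ can be dropped if $|\eta(0)|_\infty$ replaces $|\eta(0)|_1$.
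\item[(c)] The functions $\hat K_o,T_o,T_e$ are analytic and locally bounded on $\RE\lambda>-\nu_0$. They tend to zero as $|\lambda|\to\infty$ in $\RE\lambda\ge-\nu_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
System \eqref{eq:bulk} preserves positivity and mass, so $|K_f|\le1$. Nonnegative solutions satisfy
\[
\eta(1)\ge e^{L-b}\eta(0)+\int_0^{1/2}e^{(1-t)(L-b)}\,ke^{-kt}p(0)\one_I\,dt .
\]
The operator $e^{tL}$ is the heat semigroup followed by convolution with a probability measure. Hence $\eta(1)$ is bounded below by a positive multiple of the mass, independently of $J$. Doeblin's theorem gives exponential convergence in $L^1$ to the equilibrium $p=b\eta_\infty/k$, $\eta=\eta_\infty$, and uniform exponential convergence for \eqref{eq:adj}. For $t\le1$, the maps $e^{tL}:L^1\to L^\infty$ and $\partial_xe^{tL}:L^\infty\to L^\infty$ have norm at most $Ct^{-1/2}$. Duhamel's formula on $[\max(t-1,0),t]$ now gives (a) and (b).

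Part (a) gives the first claim in (c). Expanding \eqref{eq:lap} in Fourier series gives, for large $|\lambda|$,
\[
|\lambda\hat K_f|_\infty\le C\Big(\sum_n|\lambda+\sigma_n|^{-2}\Big)^{1/2}\big(1+|\lambda\hat K_f|_\infty\big).
\]
The sum is at most $C\sum_n(|\lambda|^2+D^2n^4)^{-1}$, which tends to zero.
\end{proof}

\subsection{Reduction to the bump edges}

Given a solution of \eqref{eq:model}, solve \eqref{eq:z} on the ring with $\chi=H(u-\theta)$ and $z(0)=1-\one_I$. Near $\pm\Delta$ this is the layer of $\alpha_\pm$, and we write $N_\pm,M_\pm,j_\pm$ for its functionals. Define $p$ and $\eta$ by $q=c_0+(1-c_0)z+p$ and $a=A_0+\eta$. Then, exactly,
\begin{equation}
p_t=-(r+\beta\chi)p+\gamma(1-q)\eta,\qquad \eta_t=L\eta-p_t-(1-c_0)z_t.\label{eq:exact}
\end{equation}
Let $\mathcal N=|\alpha_e|+\sum_\pm(N_\pm+M_\pm)$ and $d_{\rm res}=|p(0)|_1+|\eta(0)|_\infty$.

\begin{lemma}\label{lem:red}
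Fix a network and $0\le\nu\le\nu_0/2$. Let $\|v\|$ be the norm of $e^{\nu t}v$ in $L^2(0,T)$, or in $L^\infty(0,T)$. If $d^*=\sup_{t\le T}d(t)$ is small enough, then
\begin{equation}
\begin{aligned}
\alpha_o'&=\kappa N_o+K_o*j_o+F_o,\\
\alpha_e'&=-(1-\rho)\alpha_e+\kappa\rho N_e+K_e*j_e+F_e,
\end{aligned}\label{eq:edge}
\end{equation}
where
\[
\|F_o\|+\|F_e\|\le C(d_{\rm res}+d^*\|\mathcal N\|),\qquad \big\||p|_1+|\eta|_\infty\big\|\le C(d_{\rm res}+\|\mathcal N\|).
\]
Neither $C$ nor the smallness required of $d^*$ depends on $T$.
\end{lemma}

\begin{proof}
We have $|\alpha_\pm|\le Cd^*$. Let $\Omega$ be the union of $I^c$ and the $Cd^*$-neighborhoods of $\pm\Delta$, so that $\int_\Omega(1-q)\le Cd^*$. Put $\mathcal E=d_{\rm res}+d^*\||\eta|_\infty\|$. Integrating the first equation in \eqref{eq:exact} at each $x$ gives
\[
\big\||p|_1\big\|\le C\big(d_{\rm res}+\big\||\eta|_\infty\big\|\big),\qquad \big\||p\one_\Omega|_1\big\|\le C\mathcal E .
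\]
The pair $(p\one_I,\eta)$ solves \eqref{eq:bulk} with the forcing
\[
\big(R,\;-R-p_t\one_{I^c}-(1-c_0)z_t\big),\qquad R=[\beta(1-\chi)p+\gamma(c_0-q)\eta]\one_I .
\]
Here $\||R|_1+|p_t\one_{I^c}|_1\|\le C\mathcal E$ and $|z_t|_1\le k\mathcal N$. By resource conservation, the mass of the pair is $2(1-c_0)(\alpha_e-N_e+M_e)-\int_{I^c}p$. In Duhamel's formula the equilibrium parts add up to the equilibrium with this mass, and Lemma~\ref{lem:bulk}(b) bounds the rest. Thus $\||\eta|_\infty\|\le C(\mathcal E+\|\mathcal N\|)$. For small $d^*$ this proves the second estimate.

Write $\simeq$ for equality up to terms of norm $O(d_{\rm res}+d^*\|\mathcal N\|)$. The initial data and the forcing terms other than $z_t$ have accumulated mass $-\int_{I^c}p\simeq0$. By Lemma~\ref{lem:bulk}(a), their contribution to $\int_Ifp$ is $\simeq0$. The term $-z_t$ is supported within $Cd^*$ of $\pm\Delta$ and has integrals $j_\pm$ there. Since $|\partial_xK_f|\le Ce^{-\nu_0t}$,
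\[
\int_Ifp\,dx\simeq(1-c_0)\sum_\pm K_f(\pm\Delta,\cdot)*j_\pm .
\]
Finally, differentiating the threshold condition gives $\alpha_\pm'=u_t/|u_x|$ at $x_\pm=\pm(\Delta+\alpha_\pm)$. There $|u_x|=2c_0\sin^2\Delta+O(d^*)$ and
\begin{align*}
u_t&=-\theta+c_0\sin(2\Delta+2\alpha_e)+\int\cos(x_\pm-y)\,[(1-c_0)z+p]\,\chi\,dy\\
&\simeq2c_0\alpha_e\cos2\Delta+(1-c_0)(N_\pm+N_\mp\cos2\Delta)+\int_I\cos(y\mp\Delta)\,p\,dy .
\end{align*}
Half the difference and half the sum of these equations give \eqref{eq:edge}.
\end{proof}

By Lemma~\ref{lem:layer}(b) and Picard iteration, \eqref{eq:edge} with $F_o=F_e=0$, $\alpha_o(0)=1$ and $\alpha_e(0)=0$ has a unique global $C^1$ solution. We call its component $\Phi=\alpha_o$ the \emph{kick response}. For the kick \eqref{eq:kick} and fixed $T$ we have $d_{\rm res}=0$ and $d^*=O(\epsilon)$, so $F_o,F_e=O(\epsilon^2)$. Homogeneity and Gronwall's inequality then give
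\begin{equation}
X(t)/X(0)\to\Phi(t)\quad\text{as }\epsilon\to0,\text{ uniformly on bounded time intervals.}\label{eq:limit}
\end{equation}

\subsection{A criterion for nonlinear stability}

Let $\hn{\cdot}$ denote the supremum of the modulus over $\RE\lambda\ge0$. For $0\le\tau<1-\rho$ define
\[
\zeta(\tau)=\frac{1-\rho}{1-\rho-\tau}\Big(\frac{\kappa\rho}{k}+\frac{\tau}{r}\Big).
\]

\begin{proposition}\label{prop}
Suppose that $S=(1-\hat K_o)^{-1}$ has no pole in $\RE\lambda\ge0$, that $\tau=\hn{T_e}<1-\rho$, that $\zeta=\zeta(\tau)<1$, and that
\begin{equation}
\Gamma:=g\hn{\frac{kS}{\lambda+k}}+\frac{\hn S}{1-\zeta}\Big(\frac{\kappa k\zeta}{r^2}+\frac{\hn{T_o}}{r}\Big)<1.\label{eq:Gamma}
\end{equation}
Then the wide bump is stable.
\end{proposition}

\begin{proof}
Put $E_\pm=N_\pm-M_\pm$ and $W=\lambda+1-\rho-T_e$. Then $|W|\ge|\lambda+1-\rho|\,(1-\tau/(1-\rho))$. Split $N_o=n+n_2$ with $n=(N[\alpha_o]-N[-\alpha_o])/2$, and let $n_1=n'+kn$. Lemma~\ref{lem:layer} gives
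\[
|n_1|\le\tfrac12|\alpha_o'|,\qquad |n_2|\le\tfrac krV_r[\alpha_e],\qquad |E_\pm|\le V_r[\alpha_\pm],\qquad \hat\jmath_\pm=\lambda(\hat\alpha_\pm-\hat E_\pm).
\]
We let functions of $\lambda$ act as causal Laplace multipliers. Solving \eqref{eq:edge} gives
\begin{equation}
\begin{aligned}
\alpha_o'&=\frac{\kappa S}{\lambda+k}n_1+S\big[\kappa n_2-T_oE_o+F_o+\kappa n(0)e^{-kt}\big]+(ST_o+S-1)\big[\alpha_o(0)e^{-t}\big],\\
\alpha_e'&=\frac{\lambda}{W}\big[\kappa\rho N_e-T_eE_e+F_e\big]+\frac{(\lambda+1)(\lambda-W)}{W}\big[\alpha_e(0)e^{-t}\big].
\end{aligned}\label{eq:loop}
\end{equation}
To justify this on $[0,T]$, extend $\alpha_\pm$ as constants, define $F_o,F_e$ for $t>T$ by \eqref{eq:edge}, and use causality. The function $\alpha_e$ is given by the second line with the multipliers $1/W$ and $(\lambda+1)/W$.

Let $v_o,v_e$ be the $L^2(0,T)$ norms of $\alpha_o',\alpha_e'$, and let $\mathcal D=|\alpha_o(0)|+|\alpha_e(0)|+\|F_o\|+\|F_e\|$. Convolution with $e^{-ct}$ has norm at most $1/c$, so
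\[
v_e\le\zeta(v_o+v_e)+C\mathcal D,\qquad
v_o\le g\hn{\frac{kS}{\lambda+k}}v_o+\hn S\Big(\frac{\kappa k}{r^2}v_e+\frac{\hn{T_o}}{r}(v_o+v_e)\Big)+C\mathcal D .
\]
Together these give $v_o\le\Gamma v_o+C\mathcal D$, and hence
\begin{equation}
\|\alpha_o'\|+\|\alpha_e'\|+\|\mathcal N\|\le C\mathcal D.\label{eq:apriori}
\end{equation}
This constant depends only on the bump, on $\hn S$ and $\hn{T_o}$, and on the margins in the strict inequalities assumed.

By Lemma~\ref{lem:bulk}(c), the multiplier norms change continuously when the half-plane is shifted slightly to the left. So \eqref{eq:apriori} also holds with a weight $e^{\nu t}$, for some $\nu\in(0,\nu_0/2]$. While $d^*$ is small, Lemma~\ref{lem:red} lets us absorb the term $d^*\|\mathcal N\|$, and the left side of \eqref{eq:apriori} is at most $Cd(0)$. The Cauchy--Schwarz inequality then gives $\mathcal N(t)\le Cd(0)e^{-\nu t}$ and $\int_t^T|\alpha_o'|\le Cd(0)e^{-\nu t}$. The $L^\infty$ case of Lemma~\ref{lem:red} gives the same bound for $|p|_1+|\eta|_\infty$.

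Since $|z-(1-\chi)|_1\le\mathcal N$, these estimates control $q$ and $a$, and the first equation of \eqref{eq:model} then controls $u$ in $C^1$. We obtain $d^*\le Cd(0)$ independently of $T$. For small $d(0)$, continuation shows that the solution is global. The same estimates give exponential convergence to the translate by $X_\infty=\lim\alpha_o$.
\end{proof}

\section{Limits of monotone coupling}

We now bound what any monotone network can achieve. The effect of changes in width enters through
\[
\vartheta_0=\frac{\kappa\cos\Delta}{1-\cos\Delta},\qquad \vartheta=\vartheta_0\Big(\frac{g}{1-\rho}+\frac2k\Big).
\]
These constants do not depend on the network, and they are $O(\theta)$ as $\theta\to0$.

\begin{theorem}\label{thm:lower}
For every wide bump and every monotone network, $\Phi$ is nondecreasing. Its limit $\mathcal G\in[1,\infty]$ is infinite if $g\ge1+\vartheta$, and otherwise
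\[
\mathcal G\ge\frac{1}{1-g+\vartheta}.
\]
If the bump is stable, then $\mathcal G$ is finite and $X_\infty/X(0)\to\mathcal G$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Consider the cone of odd functions that are nonnegative on $(0,\pi)$. The heat semigroup preserves it. So does convolution with $J$, because $J(x-y)\ge J(x+y)$ for $x,y\in(0,\pi)$. Therefore $e^{tL}$ preserves it. Write the first equation of \eqref{eq:adj} as $\partial_tK_f=(L-b)K_f+b\one_{I^c}K_f+b\one_I\tilde K_f$. Iterating Duhamel's formula keeps $K_{\sin}$ in the cone, so $K_o\ge0$.

If a Picard iterate for \eqref{eq:edge} has $\alpha_o$ nondecreasing, then $\alpha_+-\alpha_-=2\alpha_o$ is positive and nondecreasing. Lemma~\ref{lem:layer}(b) gives $N_o\ge0$ and $j_o\ge0$, so the next iterate has the same property. Starting from constants and passing to the limit, we find $\Phi'\ge\kappa N_o\ge0$.

Initially $\alpha_e'=\kappa\rho/2<\kappa/2=\Phi'$. Let $t_*\in(0,\infty]$ be the first time at which $|\alpha_e'|=\Phi'$. Until then $\alpha_+$ increases from $1$ and $\alpha_-$ decreases from $-1$. By Lemma~\ref{lem:layer}(a), $N_-=M_+=0$ and
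\[
k\int_0^tN_+=\alpha_+-N_+,\qquad r\int_0^tM_-=-\alpha_--M_- .
\]
In particular $N_e\le\Phi$ and $\int_0^t|j_e|\le\Phi$. Since $\kappa\rho+\sup|K_e|\le\vartheta_0$, the equation for $\alpha_e$ gives
\[
|\alpha_e|\le\frac{\vartheta_0\Phi}{1-\rho},\qquad |\alpha_e'|\le2\vartheta_0\Phi .
\]
Next, $\Phi'\ge\kappa N_o=gkN_+$. Integrating gives $\Phi-1\ge g(\alpha_+-N_+)$, so $gN_+\ge1-(1-g)\Phi-g|\alpha_e|$. Combining these bounds,
\[
\Phi'-|\alpha_e'|\ge k\,[1-(1-g+\vartheta)\Phi]\qquad\text{for }t\le t_* .
\]
Suppose $\mathcal G<\infty$. The left side vanishes at $t_*$ if $t_*$ is finite, and otherwise its lower limit at infinity is at most zero. In both cases $(1-g+\vartheta)\mathcal G\ge1$, which proves the two bounds. For a stable bump, $|X_\infty|\le CX(0)$ and $|X(t)-X_\infty|\le CX(0)e^{-\nu t}$. The last claim then follows from \eqref{eq:limit}.
\end{proof}

For fixed $\beta$ and $\gamma>1$, the lower bound tends to $\gamma/(\gamma-1)$ as $\theta\to0$. The parameters $(\beta,\gamma,\theta)=(0.06,2,0.1)$ of \cite[Fig.~4]{Palmer} give $\Delta\approx1.506$, $c_0\approx0.779$, $k\approx0.272$, $g\approx0.521$ and $\vartheta\approx0.154$. There $\mathcal G>1.5$ for every monotone network.

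\section{Construction of corrective networks}

\subsection{Strong coupling at a preferred distance}

For a large integer $m$, let $\ell=2\pi/m$. For $0<\delta\le1$ and $0<h<\ell/2$, take
\begin{equation}
J(y)=\frac1{h^2}\one_{||y|-\ell|<h}+\frac{\delta}{\ell}\one_{|y|<\ell/2}.\label{eq:J}
\end{equation}
The first term rapidly mixes astrocytes that are a distance $\ell$ apart. The second damps the remaining $\ell$-periodic variation at rate $\delta$. We require that
\[
s:=\tfrac12-\{m\Delta/\pi\}\in(0,\tfrac12),
\]
where braces denote the fractional part. Put
\[
\mu=\lambda+\frac{r\lambda}{\lambda+k},\qquad Z=\mu+\delta .
\]
On $\RE\lambda\ge0$ we have $\RE\mu\ge0$, $|\lambda|\le|\mu|\le2|\lambda|$, and $|Z|\ge\max(|\mu|,\delta)$.

\begin{lemma}\label{lem:comb}
Let $m$ be large, let $\delta\in(0,1]$, and let $D$ be small enough in terms of the bump, $m$ and $\delta$. As $h\to0$, the functions $\hat K_o,T_o,T_e$ and their $\lambda$-derivatives converge uniformly on $\RE\lambda\ge0$. The limits satisfy
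\begin{gather}
\hat K_o=-\frac{\kappa bs}{m}\,\frac{1+O(1/m)}{(\lambda+k)Z},\qquad T_e=\frac{\kappa r\cot\Delta}{\Delta(\lambda+k+r)}+O(1/m),\label{eq:asym}\\
|\hat K_o'|\le C/|Z|^2,\qquad |T_o'|\le C/|Z|,\qquad |\lambda T_e'|\le C.\label{eq:der}
\end{gather}
The constants and the size required of $m$ do not depend on $\delta$ or $D$. They are uniform over wide bumps with $(\beta,\gamma)$ in a compact subset of $(0,\infty)^2$ and $s$ bounded away from zero.
\end{lemma}

\begin{proof}
As $h\to0$, we have $\sigma_n\to Dn^2+\delta$ for nonzero multiples $n$ of $m$, and $\sigma_n\to\infty$ if $m\nmid n$. Fix $\lambda$ with $\RE\lambda>0$. Since $|\hat K_f|\le1/\RE\lambda$, equation \eqref{eq:lap} bounds its $n$th Fourier coefficient by $C_\lambda/|\lambda+\sigma_n|$. So subsequences converge uniformly to $\ell$-periodic functions.

Let $P$ average over shifts by multiples of $\ell$, and let $\Pi$ average over the ring. Then $P\one_I=\Delta/\pi+R_m$, where $R_m$ is even and $|R_m|\le1/m$. Every subsequential limit solves
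\begin{equation}
(Z-\delta\Pi-D\partial_{xx}+\lambda BR_m)\hat K_f=B\,P(f\one_I).\label{eq:quot}
\end{equation}
The operator $Z(Z-D\partial_{xx})^{-1}$ is convolution on the line with $\frac12\sqrt{Z/D}\,e^{-\sqrt{Z/D}\,|x|}$, whose $L^1$ norm is at most $\sqrt2$. Without the term $R_m$, the operator in \eqref{eq:quot} has inverse $\Pi/\mu+(Z-D\partial_{xx})^{-1}(1-\Pi)$. On $L^\infty$ this inverse has norm at most $C/|\mu|$, and at most $C/|Z|$ on odd functions. Since $|\lambda BR_m|\le C|\mu|/m$, a Neumann series gives the same bounds for the full inverse. In particular the limit is unique. Lemma~\ref{lem:bulk}(c), Vitali's theorem and Cauchy's estimates now give the stated uniform convergence.

The function $P(f\one_I)$ is a Riemann sum of a function of bounded variation. It equals $\sin\Delta/\pi+O(1/m)$ for $f=\cos$, and is $O(1/m)$ for $f=\sin$. The first case gives $\lambda\hat K_{\cos}=\lambda B\sin\Delta/(\pi\mu)+O(1/m)$, which is the formula for $T_e$. The second gives
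\[
\hat K_{\sin}=B(Z-D\partial_{xx})^{-1}P(\one_I\sin)+O\big(|B|/(m^2|Z|)\big).
\]
As $D\to0$ the even convolution kernel concentrates at the origin, uniformly in $\lambda$ because $\RE Z\ge\delta$. So the value of $Z(Z-D\partial_{xx})^{-1}P(\one_I\sin)$ at $\Delta$ tends to the mean of the one-sided limits of $P(\one_I\sin)$ there. This mean is
\begin{equation}
\frac1m\Big[\frac{\sin\Delta}2+\sum_{i=1}^{\lfloor2\Delta/\ell\rfloor}\sin(\Delta-i\ell)\Big]
=\frac{\cos(\Delta+s\ell)-\cos\Delta\cos(\ell/2)}{2m\sin(\ell/2)}
=-\frac{s\sin\Delta}{m}+O(m^{-2}),\label{eq:sum}
\end{equation}
since the sum telescopes after multiplication by $2\sin(\ell/2)$. Taking $D$ small proves \eqref{eq:asym}.

Finally, differentiate \eqref{eq:quot} in $\lambda$. The functions $B$, $ZB'$, $\mu'$ and $(\lambda B)'$ are bounded. The bounds on the inverse therefore give $|\hat K_{\sin}|\le C/|Z|$ and $|\partial_\lambda\hat K_{\sin}|\le C/|Z|^2$. The same estimates hold for $\hat K_{\cos}$ with $\mu$ in place of $Z$. These imply \eqref{eq:der}, and all the estimates extend to $\RE\lambda=0$ by continuity.
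\end{proof}

\subsection{Reversal of small displacements}

The leading term of $T_e$ in \eqref{eq:asym} has norm $\tau_0=(1-c_0)\cot\Delta/((1+c_0)\Delta)$. We assume
\begin{equation}
\tau_0<1-\rho,\qquad \zeta_0:=\zeta(\tau_0)<1,\qquad \Gamma_0:=g+\frac{\kappa k\zeta_0}{r^2(1-\zeta_0)}<1.\label{eq:H}
\end{equation}
These conditions involve only the bump. At $(\beta,\gamma,\theta)=(0.06,2,0.1)$ they hold with $\rho\approx0.004$, $\tau_0\approx0.005$, $\zeta_0\approx0.030$ and $\Gamma_0\approx0.574$. For fixed $\beta$ and $\gamma>1$ they hold for small $\theta$, since $\Gamma_0\to1/\gamma$. For fixed $\beta$ and $\theta<1$ they hold for large $\gamma$, since $c_0\to1$ and $\Gamma_0\to0$.

\begin{theorem}\label{thm:return}
Let a wide bump satisfy \eqref{eq:H}, and let $\ell_0>0$. There is a constant $C$ with the following property. For each $\delta\in(0,1]$ there is a network, with $J$ supported in $[-\ell_0,\ell_0]$, for which the bump is stable and
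\[
|X(t)|\le C\big(\delta+(1+t)^{-1/2}\big)\,|X(0)|\qquad\text{for all }t\ge0
\]
after every sufficiently small kick \eqref{eq:kick}. In particular $|X_\infty|\le C\delta|X(0)|$. The admissible size of the kick may depend on $\delta$.
\end{theorem}

Because $C$ does not depend on $\delta$, the bound on the return time does not deteriorate as the correction becomes more complete. By translation invariance, the same network works at every bump position.

\begin{proof}
By Dirichlet's approximation theorem, there are arbitrarily large $m$ with $(m-1)\Delta/\pi$ arbitrarily close to an integer. Along such a sequence, $s\to\frac12-\Delta/\pi\in(0,\frac14)$. We use these $m$ in \eqref{eq:J} and first work with the limit functions of Lemma~\ref{lem:comb}.

\emph{Stability.} If $|\lambda|\ge m^{-1/2}$, then \eqref{eq:asym} gives $|\hat K_o|\le Cm^{-1/2}$. If $|\lambda|\le m^{-1/2}$, then $\RE Z>0$ gives $|\arg(-\hat K_o)|\le\pi/2+Cm^{-1/2}$. In both cases $|1-\hat K_o|\ge1-Cm^{-1/2}$. Hence, uniformly in $\delta$,
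\[
\hn S\le1+O(m^{-1/2}),\qquad \hn{T_o}=O(1/m),\qquad \tau=\tau_0+O(1/m),
\]
and $\Gamma\le\Gamma_0+O(m^{-1/2})$. Fix $m$ so large that $2\ell\le\ell_0$ and the hypotheses of Proposition~\ref{prop} hold with margins independent of $\delta$. From now on constants may depend on $m$.

\emph{Uniform multiplier bounds.} For $|Z|\le1$, formula \eqref{eq:asym} gives $|\hat K_o|\ge c/|Z|$. Since $S=(S-1)/\hat K_o$, it follows that
\[
|S|\le C\min(1,|Z|),\qquad\text{and so}\qquad |S(0)|\le C\delta .
\]
By \eqref{eq:der}, the derivatives $S'=S^2\hat K_o'$ and $(ST_o)'$ are bounded uniformly in $\delta$. So are
\[
\Big(\frac{\lambda}{W}\Big)'=\frac1W-\frac{\lambda-\lambda T_e'}{W^2},\qquad \Big(\frac{\lambda T_e}{W}\Big)'=\Big(\frac{\lambda}{W}\Big)'T_e+\frac{\lambda T_e'}{W}.
\]
For each $\delta$, choose $D$ as in Lemma~\ref{lem:comb} and then choose $h$ small. By uniform convergence, the resulting network satisfies Proposition~\ref{prop} with uniform margins. It also satisfies $|S(0)|\le C\delta$ and these four derivative bounds.

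\emph{Return of the bump.} For a kick, $d_{\rm res}=0$. Lemma~\ref{lem:red} and the proof of Proposition~\ref{prop} show that $F_o$ and $F_e$ are $O(\epsilon^2)$ in an exponentially weighted $L^2$ norm. Also $\alpha_e(0)=O(\epsilon^2)$. Only the constants in these $O(\epsilon^2)$ terms depend on the network. The unweighted estimate \eqref{eq:apriori} gives $\|\alpha_o'\|+\|\alpha_e'\|\le CX(0)+O(\epsilon^2)$ in $L^2(0,\infty)$.

Now multiply \eqref{eq:loop} by $t$. A multiplier $G$ satisfies $t\,G[v]=G[tv]-G'[v]$, and
\[
\|tV_c[\alpha]\|\le\|t\alpha'\|/c+C(\|\alpha'\|+|\alpha(0)|).
\]
The finite norms $\|t\alpha_o'\|$ and $\|t\alpha_e'\|$ therefore obey the same two inequalities as $v_o$ and $v_e$. By the derivative bounds, the inhomogeneous terms are at most $CX(0)+O(\epsilon^2)$. For small $\epsilon$ we conclude that
\[
\|(1+t)\alpha_o'\|+\|(1+t)\alpha_e'\|\le CX(0).
\]
The Cauchy--Schwarz inequality gives $|X(t)-X_\infty|\le CX(0)(1+t)^{-1/2}$. With Lemma~\ref{lem:layer}(a) it also gives $\int_0^\infty|N_o|\le CX(0)$. Finally, integrate the first equation of \eqref{eq:edge} and use $\int_0^\infty j_o=X_\infty$ to obtain
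\[
X_\infty=S(0)\Big[X(0)+\int_0^\infty(\kappa N_o+F_o)\,dt\Big].
\]
Thus $|X_\infty|\le C\delta X(0)$.
\end{proof}

\subsection{Stabilization at lower replenishment rates}

The same construction, with an intermediate value of $\delta$, passes the replenishment limit that binds all monotone networks.

\begin{theorem}\label{thm:barrier}
Fix $\beta>0$. There are $c,C>0$ such that, for all sufficiently small $\theta$ and all $\gamma$ with
\[
1-c\,\theta^{2/3}\le\gamma\le1-C\theta,
\]
the wide bump is stable for a network of the form \eqref{eq:J}. For every monotone network, including pure diffusion with any $D>0$, the same bump has an unbounded kick response and is not stable.
\end{theorem}

\begin{proof}
All constants are uniform for $\gamma\in[1/2,1]$. Since $g>1/\gamma$ and $\vartheta=O(\theta)$, the second claim follows from Theorem~\ref{thm:lower}.

For the first, let $m$ be an odd integer nearest to $\pi/(2\pi-4\Delta)$, and let $\delta=m^{-1/3}$. Then $m\asymp1/\theta$ and $s=m(\pi/2-\Delta)/\pi\to1/4$. The limit functions of Lemma~\ref{lem:comb} satisfy $\hn{\hat K_o}=O(m^{-2/3})$, so $S$ has no poles in $\RE\lambda\ge0$ and $\hn S\le2$. Moreover $\hn{T_o}$, $\tau$ and $\zeta$ are $O(\theta)$. The second term of $\Gamma$ is therefore $O(\theta)$.

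To estimate the first term, put $\lambda=i\omega$. Then
\[
\RE\frac1{(\lambda+k)Z}=\frac{\delta k-\omega^2}{(\delta k-\omega^2)^2+\omega^2(k+r+\delta)^2}.
\]
This is at least $-k^{-2}$ for all $\omega$, and at least $c/\delta$ for $|\omega|\le\delta$. The error term in \eqref{eq:asym} is $O(1/(m^2\delta))=O(1/m)$. Hence $|1-\hat K_o|\ge1-C/m$ for all $\omega$, and $|1-\hat K_o|\ge1+cm^{-2/3}$ for $|\omega|\le\delta$. For $|\omega|\ge\delta$ we have instead $|1+i\omega/k|\ge1+cm^{-2/3}$. By the maximum principle, $\hn{kS/(\lambda+k)}\le1-cm^{-2/3}$ with a smaller $c>0$. It follows that
\[
\Gamma\le\frac{1-c'\theta^{2/3}}{\gamma}+O(\theta)
\]
for some $c'>0$. This is less than $1$ when $\gamma\ge1-\frac12c'\theta^{2/3}$ and $\theta$ is small. The strict inequalities persist for small $h$, and Proposition~\ref{prop} applies.
\end{proof}

\subsection{Mechanistic interpretation}

When a bump moves to the right, newly active synapses release resource at its leading edge, and recovering synapses absorb resource at its trailing edge. A monotone network keeps the surplus nearer the front, where it strengthens synapses and pushes the bump onward. This is the inequality $K_o\ge0$. Faster monotone transport can remove the push, but cannot change its sign.

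The network \eqref{eq:J} instead shares the surplus equally among the points $\Delta-i\ell$. Only half of the share at the leading edge enters the active region. When $s>0$, a whole share lands within $\ell/2$ of the trailing edge, on the inside. The resulting imbalance \eqref{eq:sum} favors the rear, and absorption at the trailing edge acts in the same direction. For small $\delta$ the imbalance is long-lived and tracks the net displacement, so it pulls the bump toward its position before the kick.

\section{Discussion}

Two limitations of diffusion in this model, the amplification of small kicks and the need for a minimum replenishment rate at low threshold, extend to all coupling that decreases with distance. Neither bound extends to symmetric passive transport in general. Under \eqref{eq:H} the retained fraction of a small kick has no positive lower bound, and at low threshold the replenishment limit can be lowered by an amount of order $\theta^{2/3}$. Both improvements leave the stationary bumps and the total resource unchanged.

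The examples require a sharply preferred distance, chosen in relation to the bump width, and weak ordinary diffusion. We do not claim that biological astrocytes are coupled in this way. The results also concern small perturbations: Theorem~\ref{thm:lower} describes the limit of vanishing kicks, and Theorem~\ref{thm:return} does not quantify how large a kick can be corrected.

Several questions remain. We have not determined the least replenishment rate that some network can stabilize, and we do not claim that the exponent $2/3$ is optimal. It would also be useful to extend the construction to smooth firing rates and other synaptic kernels, and to learn whether the same restoring force reduces wandering under sustained noise.

\appendix
\section{Mathematical background}\label{app}

\subsection*{Local well-posedness}
We work with $(u,q,a)\in C^1\times L^1\times C^0$. Near $U$ in $C^1$ the threshold crossings are transversal, so $u\mapsto H(u-\theta)$ is Lipschitz into $L^1$. If $q$ is clipped to $[0,1]$ in the reaction terms, these terms are locally Lipschitz into $L^1$. Convolution with $\cos$ maps $L^1$ to $C^1$, and $e^{tL}$ maps $L^1$ to $C^0$ with norm $O(1+t^{-1/2})$. The contraction principle gives unique local mild solutions, Lipschitz in their data, which continue while $d$ stays small. Since $a>0$ there, $q$ remains in $[0,1]$ and the clipping has no effect.

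\subsection*{Doeblin's theorem}
If the time-one transition probabilities of a Markov semigroup all dominate $c$ times one probability measure, with $c>0$, then the total variation distance between any two laws contracts by the factor $1-c$ per unit time~\cite{MT}.

\subsection*{Laplace multipliers and Vitali's theorem}
A bounded analytic function $G$ on $\RE\lambda>-\nu$ defines a causal operator by $\widehat{G[v]}=G\hat v$. By the Paley--Wiener and Plancherel theorems, its norm on $L^2(0,T)$ with weight $e^{\nu t}$ is at most $\sup|G|$ for every $T\le\infty$. Vitali's theorem states that a locally bounded sequence of analytic functions on a domain converges locally uniformly if it converges on a nonempty open subset.

\end{document}
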